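# EXACT PENALIZATION WITHOUT UNIFORM PARAMETRIC ERROR BOUNDS FOR A CLASS OF GENERALIZED BILEVEL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Zhu, and Zhu showed that a uniform parametric error bound is an exact penalty for a generalized bilevel program. This hypothesis typically fails where the follower's solution set jumps. We remove it for a class of variational inequalities that includes every lower level with jointly convex polynomial constraints whose objective is a jointly convex polynomial plus an arbitrary bilinear term. We assume that the leader's set is a finite union of polytopes, that the follower always has a feasible point in a fixed ball, and that the leader's objective is Lipschitz in both variables. The $N$th root of the gap function is then locally exact, and globally exact if the constraint region is bounded, for
$$N=k_1\cdots k_{m-1}\max\{k_0,k_m+1\}.$$
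Here $m$ is the number of lower level variables, $k_0\ge2$ bounds the degree of the lower level objective, and $k_1\ge k_2\ge\cdots$ are the degrees of the constraints, followed by ones. No constraint qualification and no uniqueness or continuity of lower level solutions is assumed. The exponent is optimal for every $m$, every even $k_0$, and all constraint degrees that are even or equal to one. For $N=2$ we also obtain Kuhn–Tucker-type necessary conditions.

**Key words.** generalized bilevel programming problems, variational inequalities, exact penalties, Hölder error bounds, convex polynomials, necessary optimality conditions

**AMS subject classifications.** 90C31, 90C33, 90C46, 49J40

## 1. Introduction.

The subject of this paper is the *generalized bilevel programming problem*

$$\text{GBLP}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in X,\ y\in S(x).$$

The leader chooses $x$ in $X\subset R^n$, and the follower's reactions are given by

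$$S(x)=\{y\in U(x):\langle F(x,y),z-y\rangle\ge0\ \ \forall z\in U(x)\},$$
$$U(x)=\{y\in R^m:c_i(x,y)\le0,\ i=1,\dots,d\}.$$

We write $\mathrm{Gr}U$ and $\mathrm{Gr}S$ for the graphs over $X$ and always assume $\mathrm{Gr}S\ne\emptyset$. If $F=\nabla_yg$, with $g$ and the $c_i$ convex in $y$, then $S(x)$ consists of the minimizers of $g(x,\cdot)$ on $U(x)$. We call this the classical case and denote the optimal value by $V(x)$.

The violation of the constraint $y\in S(x)$ can be measured by the gap function, the dual gap function, or the projection residual:

$$G_0(x,y)=\sup_{z\in U(x)}\langle F(x,y),y-z\rangle,\qquad G_*(x,y)=\sup_{z\in U(x)}\langle F(x,z),y-z\rangle,$$
$$h(x,y)=y-\mathrm{proj}_{U(x)}(y-F(x,y)).$$

When $F(x,\cdot)$ is monotone and $U(x)$ is convex, all three vanish on $\mathrm{Gr}S$, and on $\mathrm{Gr}U$ one has

$$0\le G_*\le G_0,\qquad\text{and in the classical case}\qquad G_*\le g-V\le G_0. \tag{1}$$

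A nonnegative function $r$ on $\mathrm{Gr}U$ with zero set $\mathrm{Gr}S$ is called a merit function. It defines the single level problem

$$\text{RP}_\mu\qquad\text{minimize } f(x,y)+\mu r(x,y)\quad\text{subject to }(x,y)\in\mathrm{Gr}U.$$

Ye, Zhu, and Zhu [25, Thm. 2.6] proved that this penalty is exact for large $\mu$ if $f$ is Lipschitz in $y$, uniformly in $x$, and $r$ is a *uniform parametric error bound*:

$$\mathrm{dist}(y,S(x))\le\delta\,r(x,y). \tag{2}$$

Condition (2) conceals a continuity requirement on $S$.

PROPOSITION 1.1. *Let $U(x)$ be independent of $x$. If a merit function is continuous at $(x^*,y^*)\in\mathrm{Gr}S$ and satisfies* (2) *near that point, then $\mathrm{dist}(y^*,S(x))\to0$ as $x\to x^*$ in $X$.*

*Proof.* Put $y=y^*$ in (2) and use $r(x^*,y^*)=0$. □

This requirement is easily violated when the leader sets prices or weights. Suppose the follower minimizes $\langle x,y\rangle$ over the unit disk and $X=[-1,1]^2$. Then $S(0)$ is the disk, whereas $S(x)=\{-x/\|x\|\}$ for $x\neq0$. No continuous merit function satisfies (2) near any feasible point with $x=0$.

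Several other routes to exactness are known. The partial calmness condition of Ye and Zhu [24] can fail even for lower levels that are linear in $y$ [17]. For a combined reformulation it is generic when $n=1$ [9]. Marcotte and Zhu [15] and, recently, Kalmoun [8] treat strongly monotone lower levels on polyhedra, where $S$ is single valued.

The closest penalty theorems are those of Luo, Pang, Ralph, and Wu [13]. Under compactness and subanalyticity they showed that some unspecified root of the complementarity term is exact, and that the square root suffices for affine data. For affine data, Robinson's theorem on polyhedral multifunctions [18] also applies. For polynomial data, explicit roots follow from effective Łojasiewicz inequalities [1, 12]. The orders of these roots grow exponentially with the total number of variables, and the results of [12] on marginal functions use a constraint qualification.

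Sharper exponents are known for a *fixed* convex inequality system. Wang and Pang [21] treated quadratic systems. Borwein, Li, and Yao [3] treated convex polynomials of degree $k$ in $m$ variables and asked whether the exponent $1/k^m$ is valid; the preprint [26] answers this affirmatively. Applied to the lower level, these results give a constant for each $x$. In the disk example these constants are unbounded as $x\to0$, so they do not give exactness.

We prove an exact penalty theorem that assumes no error bound and covers such discontinuous problems. It applies to variational inequalities whose constraints and operator split into an affine part and a uniformly convex or monotone part; see (A1)–(A3) below. The leader may move the follower's linear cost affinely in every direction. We find the optimal exponent for this class, and it does not depend on $n$. For polynomial data in the class, the result has the following consequences.

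- For a convex quadratic lower level objective and $s$ convex quadratic constraints, the root of order $2^{s+1}$ is exact, whatever the dimensions and the number of affine constraints. The case $s=0$ is the square root theorem of [13] for quadratic programs.
- For data of even degree at most $k$, the worst case in $m$ lower level variables is exactly $N=k^m+k^{m-1}$. This is strictly larger than the value $k^m$ for a fixed system.

In place of (2), we estimate the distance to $\mathrm{Gr}S$ by moving $x$ as well as $y$. The sizes of the lower level multipliers single out a subspace along which the follower's cost is nearly constant. We change $x$ so that the cost becomes exactly constant there, and we show that the losses caused by the curved constraints telescope (Lemma 3.3). Because $x$ moves, $f$ must be Lipschitz in both variables. Our theorem therefore does not contain the conditional statement [25, Thm. 2.6]. It removes the main hypothesis of that statement within our class.

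Section 2 states the assumptions and the penalty theorem, and section 3 proves the underlying error bound. Section 4 gives necessary optimality conditions. Section 5 proves that the exponent is optimal and examines the assumptions. Section 6 treats the KKT formulation.

## 2. Joint error bounds and exact penalization.

We first describe the class of problems.

DEFINITION 2.1. *Let $\varphi:X\times R^m\to R$ be Lipschitz on bounded sets and $C^1$ in $y$. We call $\varphi$* convex of order $k\ge1$ *if there are a subspace $L\subset R^m$ and a vector $a\in L$ such that*

$$\varphi(x,y+w)=\varphi(x,y)+\langle a,w\rangle\qquad\forall x\in X,\ y\in R^m,\ w\in L, \tag{3}$$

*and if for each ball in $R^m$ there is $\sigma>0$ such that*

$$\varphi(x,z)-\varphi(x,y)-\langle\nabla_y\varphi(x,y),z-y\rangle\ge\sigma\|P(z-y)\|^k \tag{4}$$

*for all $x\in X$ and all $y,z$ in the ball. Here $P$ is the orthogonal projection onto $L^\perp$. We require $k\ge2$ unless $L=R^m$.*

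Our assumptions are as follows.

**(A1)** Each $c_i$ is convex of order $k_i$, with associated $L_i,a_i,P_i$.

**(A2)** $F(x,y)=q(x)+\Phi(x,y)$, where $q$ is affine and $\Phi$ is Lipschitz on bounded subsets of $X\times R^m$. There is a subspace $L_0$ such that $\Phi(x,y+w)=\Phi(x,y)\in L_0^\perp$ for all $w\in L_0$. With $P_0$ the projection onto $L_0^\perp$, there are $k_0\ge2$ and, for each ball, $\sigma>0$ such that

$$\langle\Phi(x,y)-\Phi(x,z),y-z\rangle\ge\sigma\|P_0(y-z)\|^{k_0} \tag{5}$$

for all $x\in X$ and all $y,z$ in the ball.

**(A3)** $X$ is a finite union of polytopes, and some ball meets $U(x)$ for every $x\in X$.

Bounded mixed-integer linear sets $X$ are allowed, and $U(x)$ need not have a Slater point. Number the constraints so that $k_1\ge\dots\ge k_d$, put $k_i=1$ for $i>d$, and define

$$\kappa=k_1\cdots k_{m-1},\qquad N=\kappa\max\{k_0,k_m+1\}, \tag{6}$$

with $\kappa=1$ if $m=1$. Note that $2\le N\le k_0k_1\cdots k_d$.

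The next proposition gives the main instances. The rigidity of convex polynomials used in its proof is well known [2, 3]. The composite structure in (c) is that of Luo and Tseng [14].

PROPOSITION 2.2. *Let $X$ be compact and $q$ affine. Let $\varphi(x,y)=\varphi_0(\xi(x),y)$, where $\varphi_0$ is a convex polynomial and $\xi$ is a Lipschitz map, for instance the identity.*

(a) *$\varphi$ is convex of order $k=\max\{1,\deg_y\varphi_0\}$.*

(b) *$F=q+\nabla_y\varphi$ satisfies* (A2) *with $k_0=\max\{2,k\}$.*

(c) *Let $E$ be any matrix. Suppose that, on bounded sets, $\Psi$ is Lipschitz and is strongly monotone in its second argument uniformly in $x$. Then $F(x,y)=q(x)+E^\top\Psi(x,Ey)$ satisfies* (A2) *with $k_0=2$.*

*Proof.* A finite convex function that is affine on one line is affine, with the same slope, on every parallel line [19, Thm. 8.8]. Hence the vectors $w$ such that $\varphi_0$ is affine on some line with direction $(0,w)$ form a subspace $L$, and (3) holds. If $L=R^m$, then (4) is trivial.

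Otherwise $k\ge2$. For $x\in X$, $y$ in a closed ball, and a unit vector $v\in L^\perp$, let
$$\psi(s)=\varphi(x,y+sv)-\varphi(x,y)-s\langle\nabla_y\varphi(x,y),v\rangle.$$
This is a nonzero polynomial of degree at most $k$ that vanishes at $0$ and is nondecreasing on $[0,\infty)$. Thus $\psi(1)>0$, and by compactness $\psi(1)$ has a positive lower bound independent of $(x,y,v)$.

For $0<s\le1$, the polynomial $\tau\mapsto\psi(s\tau)$ is bounded by $\psi(s)$ on $[0,1]$. The absolute values of its coefficients therefore sum to at most $C\psi(s)$, where $C$ depends only on $k$. Evaluating at $\tau=1/s$ gives $\psi(1)\le Cs^{-k}\psi(s)$. Together with monotonicity, this gives $\psi(s)\ge\sigma s^k$ on bounded subintervals of $[0,\infty)$. By (3), the left side of (4) does not change when $z$ is replaced by $y+P(z-y)$. This proves (a).

For (b), take $L_0=L$ and $\Phi=\nabla_y\varphi-a$, absorb $a$ into $q$, and add (4) to the same inequality with $y$ and $z$ interchanged. For (c), take $L_0=\ker E$. □

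From now on $r$ denotes any one of the functions

$$G_*^{1/N},\qquad G_0^{1/N},\qquad \|h\|^{1/(N-1)},\qquad (g-V)^{1/N}, \tag{7}$$

the last being available in the classical case. The value $+\infty$ is allowed.

THEOREM 2.3. *Assume* (A1)–(A3). *For each bounded set $Q\subset\mathrm{Gr}U$ there is $\delta>0$ such that*

$$\mathrm{dist}((x,y),\mathrm{Gr}S)\le\delta\,r(x,y)\qquad\forall(x,y)\in Q. \tag{8}$$

The proof is given in section 3. Our main result follows from it by Clarke's penalization argument [5, Prop. 2.4.3].

THEOREM 2.4. *Assume* (A1)–(A3), *and let $r$ be one of the functions* (7).

(a) *Let $(x^*,y^*)$ be a local solution of GBLP near which $f$ is Lipschitz. Then it is a local solution of $\mathrm{RP}_\mu$ for all sufficiently large $\mu$.*

(b) *Let $\mathrm{Gr}U$ be bounded, let $f$ be Lipschitz on it with constant $\ell$, and let $\delta$ be the constant in* (8) *for $Q=\mathrm{Gr}U$. For every $\mu>\delta\ell$, problems GBLP and $\mathrm{RP}_\mu$ have the same optimal value and the same global solutions.*

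*Proof.* (a) Take $\ell$ and $\delta$ for a neighborhood in which $(x^*,y^*)$ is optimal. If $(x,y)\in\mathrm{Gr}U$ is close enough to $(x^*,y^*)$, then its almost nearest points in $\mathrm{Gr}S$ lie in that neighborhood. Hence
$$f(x^*,y^*)\le f(x,y)+\ell\,\mathrm{dist}((x,y),\mathrm{Gr}S)\le f(x,y)+\delta\ell\,r(x,y).$$

(b) Let $f^*$ be the optimal value of GBLP. The same estimate gives

$$f+\mu r\ge f^*+(\mu-\delta\ell)r\quad\text{on }\mathrm{Gr}U. \tag{9}$$

Under our assumptions $r$ vanishes exactly on $\mathrm{Gr}S$; for $G_*$ this is Minty's lemma [10]. Both claims follow. □

The theorem also applies when the leader's weights can switch off the curvature of the follower's objective, as in weighted-sum scalarization and hyperparameter selection.

COROLLARY 2.5. *Assume* (A1) *and* (A3). *Let the follower minimize $g=\sum_{j=1}^l\lambda_j(x)g_j(x,y)$, where $g_j$ is convex of order $k_j'$ and $\lambda_j$ is affine and nonnegative on $X$. Then the conclusions of Theorems* 2.3 *and* 2.4 *hold for $r=(g-V)^{1/N'}$, where $N'=2k_1'\cdots k_l'\,k_1\cdots k_d$.*

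*Proof.* Let the follower instead minimize $\sum_j\lambda_j(x)s_j$ over $(y,s)$, subject to $c(x,y)\le0$ and $g_j(x,y)-s_j\le0$. This problem satisfies (A1)–(A3) with $\Phi=0$ and $k_0=2$, and its number (6) is at most $N'$. At a point with $s_j=g_j(x,y)$ for all $j$, its gap is $g(x,y)-V(x)$. Each of its solutions projects to a solution of the original lower level.

Theorem 2.3 therefore gives (8) where $g-V\le1$. Elsewhere (8) holds because the distance is bounded on $Q$. The proof of Theorem 2.4 now applies. □

## 3. Proof of the joint error bound.

We use Hoffman's theorem [7]: for each matrix $A$ there is $H$ such that
$$\mathrm{dist}(v,\{w:Aw\le\beta\})\le H\|(Av-\beta)_+\|$$
for all $v$ and all $\beta$ for which the polyhedron is nonempty. In particular, for subspaces $M,M'$ from a fixed finite family there is $C_0\ge1$ with

$$\mathrm{dist}(v,M\cap M')\le C_0\big(\mathrm{dist}(v,M)+\mathrm{dist}(v,M')\big). \tag{10}$$

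In sections 3.1 and 3.2 we suppose that the constraints include the bounds $\pm y_j-R\le0$, $j=1,\dots,m$. These have order one and do not affect $N$. They are removed in section 3.3.

For $\pi=(x,b)\in X\times R^d$ with $\|b\|\le1$, put $U(\pi)=\{y:c(x,y)\le b\}$. These sets are convex and uniformly bounded. For $p\in R^m$, let $T(\pi,p)$ be the solution set of the variational inequality for $p+\Phi(x,\cdot)$ on $U(\pi)$. It is compact, and it is nonempty whenever $U(\pi)$ is nonempty [10]. Moreover,

$$z\in T(\pi,p),\quad z'\in U(\pi),\quad z'-z\in L_0\cap p^\perp\quad\Longrightarrow\quad z'\in T(\pi,p), \tag{11}$$

because the operator has the same value at $z$ and $z'$ and this value is orthogonal to $z'-z$. Constants denoted by $C$ may change from line to line. They never depend on $\pi$, $p$, the points and multipliers considered, or the scale $t$ introduced below.

To keep track of exponents, put $\omega_0=k_0-1$ and $\omega_i=k_i$ for $i\ge1$. For a subspace $W$, define
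$$\nu(W)=\max\Big\{\prod_{i\in J}\omega_i:\ J\subset\{0,\dots,d\},\ |J|\le\dim W,\ W\not\subset L_i\ \ \forall i\in J\Big\}.$$
Then $\nu\ge1$, and $\nu$ is nondecreasing under inclusion. The following properties are immediate from the definition and (6).

- (N1) If $W\not\subset L_i$, then $\omega_i\,\nu(W\cap L_i)\le\nu(W)$.
- (N2) $\nu(R^m)\le\kappa\max\{k_0-1,k_m\}=N-\kappa$.
- (N3) If $W\subset L_0$ and $W\ne R^m$, then $\nu(W)\le\kappa$.
- (N4) If $W\subset L_0\cap L_i$ with $i\ge1$, and $\dim W\le m-2$, then $k_i\nu(W)\le\kappa$.

### 3.1. A sensitivity bound independent of the cost.

Solutions of a linear program depend on the right-hand side with a Lipschitz constant that is independent of the cost. This can be seen by exchanging part of the difference of two solutions [6]. The following lemma adapts that idea to curved constraints. Its successive passage to smaller subspaces is in the spirit of the inductions in [3, 21].

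LEMMA 3.1. *For each subspace $W$ there is $C$ with the following property. Let $\pi=(x,b)$, $\pi'=(x',b')$, $y\in U(\pi)$, and $z\in U(\pi')$. Put $v=y-z$ and $\epsilon=\|\pi-\pi'\|+\mathrm{dist}(v,W)$. Then some $w\in W$ satisfies*

(i) $\|w-v\|\le C\epsilon^{1/\nu(W)}$;

(ii) $y-w/2\in U(\pi)$ *and* $z+w/2\in U(\pi')$;

(iii) *either* $w\in L_0$ *or* $\langle\Phi(x,y)-\Phi(x',z),w\rangle>0$.

*Proof.* Let $K\ge1$ be a constant to be fixed later. We construct a subspace $M$ and a number $\eta\ge\mathrm{dist}(v,M)$, starting from $(M,\eta)=(W,\epsilon)$. As long as some $i\in\{0,\dots,d\}$ satisfies $M\not\subset L_i$ and $\|P_iv\|^{\omega_i}\le K\eta$, replace $(M,\eta)$ by
$$\big(M\cap L_i,\ C_0(\eta+(K\eta)^{1/\omega_i})\big).$$
By (10), the inequality $\eta\ge\mathrm{dist}(v,M)$ is preserved. There are at most $m$ replacements. Since $\epsilon$ is bounded, (N1) shows inductively that $\eta\le C\epsilon^{\nu(M)/\nu(W)}$, with $C$ depending on $K$. At termination we have $\epsilon\le\eta\le C\epsilon^{1/\nu(W)}$ and

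$$\|P_iv\|\le\eta\ \text{ if }M\subset L_i,\qquad \|P_iv\|^{\omega_i}>K\eta\ \text{ if }M\not\subset L_i. \tag{12}$$

In the rest of the proof, the constants implied by $O(\eta)$ are independent of $K$. Let $J=\{j\ge1:M\subset L_j\}$ and
$$D=\{w\in M:\ c_j(x,y)-\tfrac12\langle a_j,w\rangle\le b_j,\ \ c_j(x',z)+\tfrac12\langle a_j,w\rangle\le b_j'\ \ \forall j\in J\}.$$
This polyhedron contains $0$. For $j\in J$, relations (3) and (12) give
$$\langle a_j,v\rangle=c_j(x,y)-c_j(x,z+P_jv)=c_j(x,y)-c_j(x',z)+O(\eta).$$
At $w=v$, both left sides in the definition of $D$ thus equal $\frac12(c_j(x,y)+c_j(x',z))+O(\eta)$. Since $\|b-b'\|\le\eta$, the vector $v$ violates the system defining $D$ by $O(\eta)$.

Only finitely many coefficient matrices can occur. By Hoffman's theorem, the projection $w$ of $v$ onto $D$ satisfies $\|w-v\|=O(\eta)$, which gives (i). Also $\|w\|\le\|v\|$, so all points used below lie in a fixed ball.

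By (3), the points in (ii) satisfy the constraints indexed by $J$. For $i\ge1$ outside $J$, apply (4) at the midpoint $\bar y=(y+z)/2$ and use (12):
$$c_i(x,\bar y)\le\tfrac12\big(c_i(x,y)+c_i(x,z)\big)-\sigma\|P_iv/2\|^{k_i}\le b_i+O(\eta)-\sigma2^{-k_i}K\eta .$$
Both points in (ii) are within $O(\eta)$ of $\bar y$, and $\|\pi-\pi'\|\le\eta$. Thus (ii) holds when $K$ is large enough.

If $M\subset L_0$, then $w\in L_0$. Otherwise $\|P_0v\|^{k_0-1}>K\eta$. As $v$ is bounded and $k_0\ge2$, this implies $\eta=O(\|P_0v\|)$, and hence $\|P_0w\|=O(\|P_0v\|)$. By (A2), the vector $\Phi(x,y)-\Phi(x,z)$ has norm $O(\|P_0v\|)$, while $\Phi(x,z)-\Phi(x',z)$ lies in $L_0^\perp$ and has norm $O(\eta)$. Therefore (5) gives
$$\langle\Phi(x,y)-\Phi(x',z),w\rangle\ge\|P_0v\|\big(\sigma\|P_0v\|^{k_0-1}-O(\eta)\big).$$
The right side is positive when $K$ is large enough. □

PROPOSITION 3.2. (a) *For each subspace $W$ there is $C$ such that, for all $y,z\in U(\pi)$,*
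$$\mathrm{dist}\big(y,U(\pi)\cap(z+W)\big)\le C\,\mathrm{dist}(y-z,W)^{1/\nu(W)}.$$

(b) *There is $C$, independent of $p$, such that $y\in T(\pi,p)$ and $U(\pi')\neq\emptyset$ imply*
$$\mathrm{dist}(y,T(\pi',p))\le C\|\pi-\pi'\|^{1/(N-\kappa)}.$$

*Proof.* Suppose $z$ is a nearest point to $y$ in a set that also contains $z+w/2$, and put $v=y-z$. Then $\|v\|\le\|v-w/2\|\le\frac12\|v\|+\frac12\|v-w\|$, so

$$\|v\|\le\|v-w\|. \tag{13}$$

For (a), replace $z$ by the point of $U(\pi)\cap(z+W)$ nearest to $y$. This changes neither side of the claim. Apply Lemma 3.1 with $\pi'=\pi$ and use (13).

For (b), let $z$ be a point of $T(\pi',p)$ nearest to $y$, and apply Lemma 3.1 with $W=R^m$. Testing the two variational inequalities at the points in (ii) gives
$$\langle p+\Phi(x,y),w\rangle\le0\le\langle p+\Phi(x',z),w\rangle .$$
By (iii) we must have $w\in L_0$, and then $\langle p,w\rangle=0$. Thus $z+w/2\in T(\pi',p)$ by (11). The claim follows from (13), (i), and (N2). □

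### 3.2. Rounding the cost.

For $I\subset\{1,\dots,d\}$, let $\Pi_I$ be the orthogonal projection onto
$$W(I)=L_0\cap\bigcap_{i\in I}(L_i\cap a_i^\perp).$$
The vector $\Phi(x,y)$ and the gradients $\nabla_yc_i(x,y)$, $i\in I$, are orthogonal to $W(I)$. We consider the approximate KKT system

$$c(x,y)\le b,\quad u\ge0,\quad\langle u,c(x,y)-b\rangle=0,\quad\|p+\Phi(x,y)+\nabla_yc(x,y)^\top u\|\le t^{N-1}. \tag{14}$$

No bound on $u$ is assumed.

LEMMA 3.3. *For each $\lambda>0$ there is $C$ with the following property. If $0<t\le1$, $\pi=(x,b)$, and* (14) *holds, then there is an index set $I$ such that*

(i) $\|\Pi_Ip\|\le Ct^{N-\kappa}$;

(ii) $\mathrm{dist}(y,T(\pi,p'))\le Ct$ *for every $p'$ with $\Pi_Ip'=0$ and $\|p'-p\|\le\lambda\|\Pi_Ip\|$.*

*Proof. Step 1: selection of the large multipliers.* Put $\theta_i=u_i\|\nabla_yc_i(x,y)\|$. When $\theta_i>0$, let $n_i$ be the unit vector in the direction of $\nabla_yc_i(x,y)$. Let $K\ge1$ be a constant to be fixed in Step 3.

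Start with $I_0=\emptyset$ and $\nu_0=\kappa$. Given $I_j$ and $\nu_j$, set
$$W_j=W(I_j),\qquad\rho_j=K^{d-j}t^{N-\nu_j}.$$
If some $i\notin I_j$ has $\theta_i>\rho_j$, call it $i_{j+1}$, and put $I_{j+1}=I_j\cup\{i_{j+1}\}$ and $\nu_{j+1}=\nu(W(I_{j+1}))$. Otherwise stop. Let $l\le d$ be the final value of $j$, and write $I=I_l$, $W=W_l$, and $\rho=\rho_l$.

For $j\ge1$ the subspace $W_j$ is proper, since it is orthogonal to $n_{i_1}$. By (N3), $\nu_0\ge\nu_1\ge\dots\ge\nu_l\ge1$, and $\nu_j\ge\nu(W_j)$ whenever $W_j\ne R^m$. Consequently,

$$\theta_{i_j}>\rho_{j-1}\ge K\rho\ \ (1\le j\le l),\qquad\theta_i\le\rho\ \ (i\notin I),\qquad t^{N-1}\le\rho\le K^dt^{N-\kappa}. \tag{15}$$

By (14) and (15), the vector $p+\Phi(x,y)+\sum_{i\in I}\theta_in_i$ has norm at most $(d+1)\rho$. Its projection onto $W$ is $\Pi_Ip$, which proves (i).

*Step 2: comparison with a solution for the rounded cost.* Let $p'$ be as in (ii). The vector
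$$\zeta=p'+\Phi(x,y)+\sum_{i\in I}\theta_in_i$$
is orthogonal to $W$, and $\|\zeta\|\le C_1\rho$ with $C_1=(1+\lambda)(d+1)$. Choose $z\in T(\pi,p')$ and put
$$v=z-y,\qquad\Delta=\mathrm{dist}(v,W),\qquad\tau_i=-\langle n_i,v\rangle\quad(i\in I).$$
For $i\in I$ we have $c_i(x,z)\le b_i=c_i(x,y)$. Since the gradients are bounded, (4) gives

$$\tau_i\ge0,\qquad\|P_iv\|^{k_i}\le C\tau_i. \tag{16}$$

The variational inequality at $z$ gives $\langle p'+\Phi(x,z),v\rangle\le0$. Expressing $p'$ through $\zeta$ and using (5), we obtain

$$\sigma\|P_0v\|^{k_0}+\sum_{i\in I}\theta_i\tau_i\le-\langle\zeta,v\rangle\le C_1\rho\,\Delta. \tag{17}$$

It is the rounding that puts $\Delta$, rather than $\|v\|$, on the right side.

*Step 3: the estimate $\Delta\le Ct^{\nu_l}$.* Call the index $i=i_j$ *curved* if $k_i\ge2$ and $\nu_{j-1}\ge k_i\nu_j$. We claim that every index $i=i_j$ that is not curved satisfies

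$$\|P_iv\|\le\mathrm{dist}(v,W_{j-1})+\tau_i. \tag{18}$$

This is clear if $W_{j-1}\subset L_i$. Suppose $W_{j-1}\not\subset L_i$, so that $k_i\ge2$. If $W_{j-1}\ne R^m$, then $i$ is curved by (N1). If $W_{j-1}=R^m$, then $j=1$, and $i$ is curved by (N4) unless $W_1$ is a hyperplane. In this remaining case $n_i$ is a unit normal to $W_1\subset L_i$, so $\|P_iv\|\le\mathrm{dist}(v,W_1)=\tau_i$. This proves (18).

By (3), $\langle a_i,v\rangle=\langle\nabla_yc_i(x,y),v-P_iv\rangle$, so $|\langle a_i,v\rangle|\le C(\tau_i+\|P_iv\|)$. For $i=i_j$, inequality (10) now gives
$$\mathrm{dist}(v,W_j)\le C\big(\mathrm{dist}(v,W_{j-1})+\|P_iv\|+\tau_i\big).$$
Iterate this from $\mathrm{dist}(v,W_0)=\|P_0v\|$ and use (18). With $C_2$ independent of $K$, the result is
$$\Delta\le C_2\Big(\|P_0v\|+\sum_{i\text{ curved}}\|P_iv\|+\sum_{i\in I}\tau_i\Big).$$
By (15) and (17), $\sum_{i\in I}\tau_i\le C_1\Delta/K$. Fix $K=\max\{1,2C_1C_2\}$. The last sum can then be absorbed into the left side. Thus $\Delta\le C\|P_iv\|$ for $i=0$ or for some curved $i$. We may assume $\Delta>0$.

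If $i=0$, then (17) and $N\ge k_0\kappa\ge k_0\nu_l$ give
$$\Delta^{k_0-1}\le C\rho\le Ct^{N-\nu_l}\le Ct^{(k_0-1)\nu_l}.$$
If $i=i_j$ is curved, then (16) and (17) give $\theta_i\Delta^{k_i}\le C\rho\Delta$. By (15) and $\nu_{j-1}\ge k_i\nu_l$,
$$\Delta^{k_i-1}\le C\rho/\rho_{j-1}\le Ct^{\nu_{j-1}-\nu_l}\le Ct^{(k_i-1)\nu_l}.$$
In both cases $\Delta\le Ct^{\nu_l}$.

*Step 4: conclusion.* Since $W\subset L_0$ and $p'\perp W$, implication (11) shows that $U(\pi)\cap(z+W)\subset T(\pi,p')$. If $W=R^m$, then $y$ belongs to this set. Otherwise $\nu(W)\le\nu_l$, and Proposition 3.2(a) gives $\mathrm{dist}(y,T(\pi,p'))\le C\Delta^{1/\nu(W)}\le Ct$. □

### 3.3. A KKT residual bound.

We now return to the original constraints, without the added bounds on $y$.

PROPOSITION 3.4. *Assume* (A1)–(A3). *For each $R_0>0$ there are $C,t_0>0$ with the following property. If $0<t\le t_0$, $x\in X$, $\|y\|\le R_0$, $\|b\|\le t^{N-\kappa}$, and* (14) *holds with $p=q(x)$, then*
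$$\mathrm{dist}((x,y),\mathrm{Gr}S)\le Ct.$$

*Proof.* Choose $R>R_0+1$ so that $[-R,R]^m$ contains the ball in (A3). Append the bounds defining this cube, and extend $u$ and $b$ by zeros. System (14) still holds, and the truncated feasible set is nonempty for every parameter in $X$.

Consider one of the polytopes making up $X$ and one index set $I$. If $\Pi_Iq$ has no zero on the polytope, then its norm is bounded away from zero there. If it has a zero, Hoffman's theorem applies. There are finitely many such pairs. Hence there are $\varepsilon,\lambda>0$ such that, whenever $x\in X$ and $\|\Pi_Iq(x)\|\le\varepsilon$, some $x'\in X$ satisfies

$$\Pi_Iq(x')=0,\qquad\|x'-x\|+\|q(x')-q(x)\|\le\lambda\|\Pi_Iq(x)\|. \tag{19}$$

Apply Lemma 3.3 with this $\lambda$. For small $t_0$, part (i) allows us to choose $x'$ as in (19), and then $\|x'-x\|\le Ct^{N-\kappa}\le Ct$. Part (ii) gives a point of $T((x,b),q(x'))$ within $Ct$ of $y$. Proposition 3.2(b) then gives $y'\in T((x',0),q(x'))$ with $\|y'-y\|\le Ct$.

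For small $t_0$ the point $y'$ is interior to the cube. Since $U(x')$ is convex, $y'$ also solves the variational inequality without truncation. Thus $(x',y')\in\mathrm{Gr}S$. □

### 3.4. The projection and gap bounds.

Exact multipliers need not exist, so we produce approximate ones by the quadratic penalty device of [16]. The passage from a small gap to a small residual is an argument of Brøndsted–Rockafellar type [4].

*Proof of Theorem* 2.3. Call $y\in U(x)$ an *$e$-solution* if $\langle F(x,y)-e,z-y\rangle\ge0$ for all $z\in U(x)$. We first show that $e$-solutions in a fixed ball satisfy

$$\mathrm{dist}((x,y),\mathrm{Gr}S)\le C\|e\|^{1/(N-1)} \tag{20}$$

when $\|e\|$ is small. Let $y^j$ minimize, over $z\in R^m$, the strongly convex function
$$\langle F(x,y)-e,z-y\rangle+\|z-y\|^2+\tfrac j2\|c(x,z)_+\|^2.$$
Its minimum is at most zero. Hence $(y^j)$ is bounded and $b^j:=c(x,y^j)_+\to0$. Every cluster point $z$ lies in $U(x)$ and satisfies $\langle F(x,y)-e,z-y\rangle+\|z-y\|^2\le0$, so it equals $y$. Thus $y^j\to y$.

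With $u^j=jb^j$, the triple $(y^j,u^j,b^j)$ satisfies the first three conditions in (14), and stationarity gives
$$F(x,y^j)+\nabla_yc(x,y^j)^\top u^j=e+F(x,y^j)-F(x,y)-2(y^j-y)\to e.$$
For any $t\le t_0$ with $t^{N-1}>\|e\|$, Proposition 3.4 applies for all large $j$. Letting $j\to\infty$ and then decreasing $t$ proves (20).

The distance to $\mathrm{Gr}S$ is bounded on $Q$. It therefore suffices to prove (8) at points where $r$ is below a small fixed threshold.

For the projection residual, $\tilde y=y-h(x,y)$ is an $e$-solution with $e=h(x,y)+F(x,\tilde y)-F(x,y)$. Since $\|e\|\le C\|h(x,y)\|$ and $N\ge2$, estimate (20) gives (8) for $r=\|h\|^{1/(N-1)}$.

For the dual gap, take a small $t>0$ with $G_*(x,y)\le t^N$. The map $z\mapsto F(x,z)+t^{N-2}(z-y)$ is continuous and strongly monotone, so its variational inequality on $U(x)$ has a solution $\tilde y$ [10]. Testing at $y$ gives
$$t^{N-2}\|\tilde y-y\|^2\le\langle F(x,\tilde y),y-\tilde y\rangle\le G_*(x,y)\le t^N.$$
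Thus $\|\tilde y-y\|\le t$, and $\tilde y$ is an $e$-solution with $\|e\|=t^{N-2}\|y-\tilde y\|\le t^{N-1}$. By (20), $\mathrm{dist}((x,y),\mathrm{Gr}S)\le Ct$. Letting $t$ decrease to $G_*(x,y)^{1/N}$ proves (8) for the dual gap. The two remaining cases follow from (1). □

## 4. Necessary optimality conditions.

Suppose that $N=2$. This means that $k_0=2$ and that all constraints have order one, so $c(x,y)=By-\beta(x)$ with $\beta$ possibly nonlinear. Proposition 3.4 is then a linear estimate, and it yields a multiplier rule.

Conditions of the form below, now called M-stationarity, go back to [22, 23]. They are known to hold automatically in the affine and strongly monotone settings treated there. Here $F$ may be nonlinear while $S$ is multivalued and discontinuous. For example, Proposition 2.2(c) covers logistic regression with an arbitrary design matrix and $\ell_1$ weights chosen by the leader from a nonnegative box, after the usual splitting of variables.

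A *lower level multiplier* at $(x,y)\in\mathrm{Gr}U$ is a vector $u\ge0$ with $F(x,y)+\nabla_yc(x,y)^\top u=0$ and $\langle u,c(x,y)\rangle=0$. When $c$ is affine in $y$, one exists at every point of $\mathrm{Gr}S$. We write $\mathcal N$ for the limiting normal cone.

THEOREM 4.1. *Assume* (A1)–(A3) *with $N=2$. Let $(x^*,y^*)$ be a local solution of GBLP near which $f$, $F$, and $c$ are $C^1$. For every lower level multiplier $u^*$ there are $\xi\in R^m$ and $\zeta\in R^d$ such that, with all functions evaluated at $(x^*,y^*)$,*

$$0\in\nabla_xf+\nabla_xF^\top\xi+\nabla_xc^\top\zeta+\mathcal N_X(x^*),\qquad 0=\nabla_yf+\nabla_yF^\top\xi+B^\top\zeta,$$
$$\zeta_i=0\ \text{ if }c_i<0,\qquad (B\xi)_i=0\ \text{ if }u_i^*>0.$$

*If $c_i=u_i^*=0$, then either $\zeta_i(B\xi)_i=0$ or both factors are positive.*

*Proof.* Let $\Gamma=\{(s,u):s\le0,\ u\ge0,\ \langle s,u\rangle=0\}$ and $s^*=c(x^*,y^*)$. For $(x,y,s,u)\in X\times R^m\times\Gamma$ near $(x^*,y^*,s^*,u^*)$, put
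$$b=c(x,y)-s,\qquad t=\|F(x,y)+B^\top u\|+\|b\|.$$
Since $N-1=N-\kappa=1$, Proposition 3.4 gives $\mathrm{dist}((x,y),\mathrm{Gr}S)\le Ct$. As in Theorem 2.4(a), for large $\mu$ the point $(x^*,y^*,s^*,u^*)$ is a local minimizer of
$$f(x,y)+\mu\|F(x,y)+B^\top u\|+\mu\|c(x,y)-s\|$$
on $X\times R^m\times\Gamma$.

This objective is a finite convex function composed with a $C^1$ map. Fermat's rule and the chain rule [20, Thms. 8.15 and 10.6] give subgradients $\xi$ and $\zeta$ of the two norm terms that satisfy the first two relations, with $(\zeta,-B\xi)\in\mathcal N_\Gamma(s^*,u^*)$. The $i$th factor of this cone is $\{0\}\times R$ if $s_i^*<0$ and $R\times\{0\}$ if $u_i^*>0$. If $s_i^*=u_i^*=0$, it is the union of these two lines and $R_+\times R_-$. The remaining conditions follow. □

*Remark* 4.2. The restriction on $N$ cannot simply be dropped. Take $m=2$, $g=y_1^2$, $c=y_2^2-y_1$, and $f=-y_2$, so that $N=4$. Then $S(x)=\{0\}$ and $u^*=0$. The second component of $\nabla_yf+\nabla_yF^\top\xi+\nabla_yc^\top\zeta$ at $y=0$ equals $-1$ for all $\xi$ and $\zeta$.

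## 5. Optimality of the exponent and examples.

The construction below uses the chain of inequalities in [11] and [3, Ex. 3.1]. In its second case we couple the chain to a moving cost, which produces the factor $k_m+1$.

PROPOSITION 5.1. *Let $m\ge1$, let $k_0\ge2$ be even, and let each of $k_1\ge\dots\ge k_d$ be even or equal to one. There is a classical bilevel program satisfying* (A1)–(A3), *with $X=[0,1]$, linear $f$, and bounded $\mathrm{Gr}U$, that has the following properties. Its nonaffine constraints are convex polynomials of the prescribed degrees $k_i>1$, and $g$ is a convex polynomial of degree at most $k_0$ plus a bilinear term. At one of its global solutions, none of $G_*^\alpha$, $G_0^\alpha$, $(g-V)^\alpha$ is locally exact for $\alpha>1/N$, and $\|h\|^\alpha$ is not locally exact for $\alpha>1/(N-1)$.*

*Proof.* Take $f=-y_m$ and the constraints
$$y\ge0,\qquad y_1\le1,\qquad y_{i+1}^{k_i}\le y_i\quad(1\le i<m).$$
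They imply $y_1\ge y_m^\kappa$. For $0<t<1$, define $y(t)$ by $y_m=t$ and $y_i=y_{i+1}^{k_i}$, so that $y_1=t^\kappa$.

If $k_0\ge k_m+1$, let $g=y_1^{k_0}$ and $x(t)=0$. Otherwise $k_m\ge2$; in this case let $g=xy_1$, add the constraint $y_1^{k_m}\le x$, and put $x(t)=t^{\kappa k_m}$. Unused degrees are realized by redundant constraints $y_1^{k_i}\le2$.

In both cases $S(x)=\{0\}$ for all $x$, so $(0,0)$ is a global solution with value zero. At $(x(t),y(t))\in\mathrm{Gr}U$, the gap $G_0$ equals $k_0t^N$ in the first case and $t^N$ in the second. By (1), it bounds the other two gaps.

On $U(x(t))$ we have $g\ge y_m^N$ in the first case and $g\ge x(t)y_m^\kappa$ in the second, with equality at $y(t)$. Thus $y(t)$ minimizes $g(x(t),y)-\tau y_m$ on $U(x(t))$ for $\tau=Nt^{N-1}$ or $\tau=\kappa t^{N-1}$, respectively. Since the projection is nonexpansive, $\|h(x(t),y(t))\|\le\tau$.

Each penalty in the statement is therefore $o(t)$ along this curve, while $f=-t$. For every $\mu$, the penalized objective is negative for small $t$. □

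The first case satisfies Slater's condition. It applies whenever there are fewer than $m$ nonaffine constraints, so in that range Slater's condition does not improve the exponent.

The next three examples show what can happen when an assumption is weakened. In each of them $X=[0,1]$, and no positive power of $G_0$ is locally exact. We put $\beta(x)=e^{-1/x}$ for $x>0$ and $\beta(0)=0$.

*Example* 5.2. Lipschitz continuity of $f$ in $y$ alone is not enough. Let $F=x$ and $U(x)=[0,1]$, so that $G_0=xy$. The continuous function $f=-y/(1-\log x)$, extended by zero at $x=0$, is Lipschitz in $y$ with constant one and vanishes on $\mathrm{Gr}S$. For all $\mu,\alpha>0$, we have $f(x,1)+\mu x^\alpha<0$ for small $x>0$.

*Example* 5.3. The affine map $q$ cannot be replaced by an arbitrary smooth map. Let $F=\beta(x)$, $U(x)=[0,1]$, and $f=-y-x/2$. The global solution is $(0,1)$, with value $-1$. The penalized value at $(x,1)$ is $-1-x/2+\mu\beta(x)^\alpha$, which is smaller for small $x>0$.

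*Example* 5.4. Assumption (A2) cannot be replaced by monotonicity, even for affine $F$. Let
$$F=(y_3-1,\ y_4,\ -y_1,\ -y_2),\qquad U(x)=\{y:1\le y_1\le2,\ y_2=\beta(x),\ y_3^2+y_4^2\le1\}.$$
Then $F$ is monotone, and (A1) and (A3) hold. Every solution has $(y_3,y_4)=(y_1,y_2)/\|(y_1,y_2)\|$. For $x>0$ this gives $y_3<1$, which forces $y_1=2$. Hence $f=y_1-x/2$ has the global solution $x=0$, $y=(1,0,1,0)$, with value $1$. At $y=(1,\beta(x),1,0)$, however, $f=1-x/2$ and $G_0=\sqrt{1+\beta(x)^2}-1\le\beta(x)^2$.

## 6. An exact penalty for the KKT formulation.

The gap functions are implicit functions of the data. Following [25, sect. 6], we can replace them by the complementarity term, at the price of adding the multipliers as variables:

$$\begin{aligned}\text{KS}_\mu\qquad&\min\ f(x,y)+\mu\,(-\langle u,c(x,y)\rangle)^{1/N}\\&\ \text{s.t. }F(x,y)+\nabla_yc(x,y)^\top u=0,\quad u\ge0,\quad c(x,y)\le0,\quad x\in X.\end{aligned}$$

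THEOREM 6.1. *Under the assumptions of Theorem* 2.4(b), *suppose that some global solution of GBLP has a lower level multiplier. For $\mu>\delta\ell$, the global solutions of $\mathrm{KS}_\mu$ are exactly the triples $(x,y,u)$ in which $(x,y)$ is a global solution of GBLP and $u$ is a lower level multiplier at $(x,y)$.*

*Proof.* Let $(x,y,u)$ be feasible for $\mathrm{KS}_\mu$. For $z\in U(x)$, convexity gives
$$\langle F(x,y),y-z\rangle=\langle u,\nabla_yc(x,y)(z-y)\rangle\le\langle u,c(x,z)-c(x,y)\rangle\le-\langle u,c(x,y)\rangle.$$
Thus $G_0(x,y)\le-\langle u,c(x,y)\rangle$, as in [25, Prop. 6.1]. By (8), $f\ge f^*-\delta\ell\,G_0^{1/N}$ on $\mathrm{Gr}U$. The objective of $\mathrm{KS}_\mu$ is therefore at least
$$f^*+(\mu-\delta\ell)(-\langle u,c(x,y)\rangle)^{1/N}.$$
By assumption the value $f^*$ is attained. The minimizers are thus the feasible triples with $\langle u,c(x,y)\rangle=0$ and $f(x,y)=f^*$, and these are the triples in the statement. □

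Suppose the lower level is a convex quadratic program and $\mathrm{Gr}U$ is a polytope. After $X$ is replaced by the projection of that polytope, (A1)–(A3) hold with $N=2$, and Theorem 6.1 gives the square root penalty of [13], quoted in [25, Thm. 6.4]. Formula (6) extends that square root to convex polynomial constraints and objectives of every degree.
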